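# Pivotal Without Commitment: Privacy and Data Extraction Under Local Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the data-sharing model of Acemoglu, Fallah, Makhdoumi, Malekian, and Ozdaglar, each of $n$ users observes a common state plus a private type. The best mechanism for users needs a trusted shuffler, and the best one for the platform needs a credible threat to destroy data. We ask what survives when neither is available: each user's data passes through an arbitrary randomizer on her own device, and the platform keeps everything it receives. Both sides are then constrained by one quantity, the sum of the users' marginal contributions to learning the state. This sum is at most one under masking and Gaussian noise. We prove that its largest value over all local mechanisms is of exact order $\sqrt{\log\log n}$. We then show that this is also the exact order of the private information a platform can extract in equilibrium, compared with order $n$ under commitment. Finally, we construct local mechanisms under which the state is learned perfectly in the limit while the leakage *summed over all users* vanishes. The best possible decay is polynomial in $\log\log n$, compared with $1/n$ under shuffling.

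## 1 Introduction

A privacy guarantee can concern the code that runs on a user's device, or it can concern what happens after her data has left it. The first kind can be inspected. The second has to be believed.

Acemoglu et al. [2023] study guarantees of the second kind. In their model, everyone benefits from the information $A\in[0,1)$ that a platform obtains about a common state. The platform also benefits, at the users' expense, from the total information $B$ it obtains about their private types. They find two extremal architectures. A *mask-shuffle* mechanism anonymizes the data and attains the least possible leakage, $B=A/n$. A *pivot* mechanism destroys everyone's data unless all users share, and extracts $B=n^2/(n+1)$. Each requires someone to receive valuable information and then discard it. This suggests a question:

> *If nothing can be discarded once it has been sent, can the users' own messages be designed to do the work of the shuffler, or of the pivot threat?*

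We call a mechanism *local* if users randomize their data independently and the platform sees every message with the name of its sender. Its *pivotality* $\Delta$ is the sum, over users, of the information about the state that would be lost without that user's message. High pivotality is needed for extraction, because a user accepts a privacy loss only if her message matters. It is also needed for privacy: every local mechanism satisfies $B\ge A^2/\Delta$.

Masking and Gaussian noise give $\Delta\le 1-A$. With these tools, extraction is bounded and leakage diverges as learning becomes accurate. We show that both conclusions fail for general local mechanisms, and we bound how far they can fail.

| | Masks and Gaussian noise | All local mechanisms | All mechanisms (Acemoglu et al. [2023]) |
|---|---|---|---|
| Largest $B$ in equilibrium | $O(1)$ | $\Theta(\sqrt{\log\log n})$ | $n^2/(n+1)$ |
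| Least $B$ with accuracy at least a fixed $A\in(0,1)$ | at least $A^2/(1-A)$ | $(\log\log n)^{-\Theta(1)}$ | $A/n$ |

Our first result is that maximal pivotality has order $\sqrt{\log\log n}$. The upper bound allows arbitrary message spaces and a different randomizer for each user. Our second and third results are the two entries of the middle column. The extraction rate is sharp up to absolute constants. For leakage, we show that the exponent lies between a positive constant and $1/2$, but we do not determine it.

The constructions rest on one observation. Users have no shared secret, but they do share the state, and its remote digits can serve as a random key. No single user can read those digits. Nevertheless, the sum of their messages can approximate a codeword indexed by them. A code with $m$ words takes $\exp(m^{O(1)})$ users, and at its decoding threshold it can have pivotality of order $\sqrt{\log m}$. This accounts for the double logarithm.

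### 1.1 Related literature

The closest work is Acemoglu et al. [2023], from which we take the model, the utilities, and both benchmarks. Their mechanism with shuffling probability zero is local, but they do not optimize over local randomizers. Acemoglu et al. [2022] and Bergemann et al. [2022] study data externalities in related environments.

The cost of doing without a trusted party is a central topic in differential privacy (see Duchi et al. [2018] for the local model and Balle et al. [2019] for shuffling). Fallah et al. [2022] and Bassily et al. [2026] add strategic users. Local differential privacy constrains each message separately. Here leakage depends on the platform's posterior given all messages, which is what lets coding across users help.

Börgers et al. [2013] and Chen and Waggoner [2017] study when signals are complements. Our first theorem quantifies how complementary independent garblings of Gaussian signals can be. Rassouli et al. [2019] use synergy for privacy, through a mechanism that sees the whole dataset. Al-Najjar and Smorodinsky [2000] bound the influence of players on a general outcome function. Our outcome function must be a posterior mean, which leads to a far smaller bound.

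Several of our tools have classical sources. The upper bound writes total influence as a correlation with a sum of orthogonal terms, as in O'Donnell and Servedio [2007], and controls a likelihood process in the manner of Ibragimov and Has'minskii [1981]. Our first code uses the threshold effect of pulse-position modulation (Wozencraft and Jacobs [1965]). Our second alternates repetition and parity, following the formula-based secret sharing of Benaloh and Leichter [1988] and the amplification idea of Valiant [1984]. The functional that represents leakage in the limit is the kinetic energy of Benamou and Brenier [2000].

Section 2 sets out the model. Section 3 determines maximal pivotality, Section 4 treats extraction, and Section 5 treats privacy. Section 6 concludes, and the Appendix contains the remaining proofs.

## 2 Environment

User $i\in\{1,\dots,n\}$ holds $X_i=\theta+Z_i$, where the state $\theta$ and the types $Z_1,\dots,Z_n$ are independent standard normal variables. The information that an observation $Y$ reveals about a variable $V$ is the reduction in mean-squared error,
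$$\mathcal I(V\mid Y)=\operatorname{Var}\big(\mathbb E[V\mid Y]\big).$$
If the platform observes $Y$, the utilities of user $i$ and of the platform are
$$\alpha\,\mathcal I(\theta\mid Y)-\beta\,\mathcal I(Z_i\mid Y)\qquad\text{and}\qquad \mathcal I(\theta\mid Y)+\delta\sum_{i=1}^n\mathcal I(Z_i\mid Y),$$
where $\alpha,\beta,\delta>0$. The pivot benchmark above is for $\alpha>\beta$, a restriction we do not need.

Throughout, $\ell_n=\log\log n$, $Z$ is a standard normal variable with density $\phi$, and $c,C$ are positive absolute constants that may change between occurrences.

### 2.1 Local mechanisms and pivotality

**Definition 1** (Local mechanism). *A local mechanism consists of $n$ Markov kernels from $\mathbb R$ to standard Borel message spaces. The message $Y_i$ is drawn from the $i$-th kernel at $X_i$, independently across users, and the platform observes $Y=(Y_1,\dots,Y_n)$. The mechanism is symmetric if the kernels coincide.*

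**Definition 2** (Accuracy, leakage, and pivotality). *For a local mechanism, let*
$$A=\mathcal I(\theta\mid Y),\qquad B_i=\mathcal I(Z_i\mid Y),\qquad \Delta_i=\mathcal I(\theta\mid Y)-\mathcal I(\theta\mid Y_{-i}),$$
*and let $B=\sum_iB_i$ and $\Delta=\sum_i\Delta_i$.*

We write $\hat\theta=\mathbb E[\theta\mid Y]$ and $\hat\theta_{-i}=\mathbb E[\theta\mid Y_{-i}]$, so that $\Delta_i=\mathbb E(\hat\theta-\hat\theta_{-i})^2$.

### 2.2 The game without commitment

The platform first announces a local mechanism. Before seeing their data, users simultaneously choose sharing probabilities $q_i$. User $i$ then sends her message with probability $q_i$ and a distinct symbol NA otherwise. Any profile of sharing probabilities thus induces another local mechanism.

A *user equilibrium* is a Nash equilibrium in these probabilities. As in Acemoglu et al. [2023], the platform may select among user equilibria. We write $\mathcal U_n^*$ for the supremum of its utility over all local mechanisms and their user equilibria.

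**Proposition 1.** *The following hold for local mechanisms.*

1. *$A^2\le B\Delta$.*
2. *The mechanism induced by any user equilibrium satisfies $\beta B\le\alpha\Delta$. Conversely, if a symmetric mechanism has $\beta B<\alpha\Delta$, then full sharing is a strict user equilibrium.*
3. *If users only mask their data and add independent Gaussian noise, then $\Delta\le1-A$.*
4. *$\sum_i\mathcal I(Z_i\mid Y,\theta)\ge A/(1-A)$.*

Parts 1–3 give the first column of the table. Part 4 says that an accurate local mechanism always leaks heavily to someone who knows the state exactly. Low leakage can therefore come only from the platform's remaining uncertainty about $\theta$.

## 3 How pivotal can users be?

**Theorem 1.** *For all sufficiently large $n$, every local mechanism satisfies $\Delta\le C\sqrt{\ell_n}$, and some symmetric local mechanism satisfies $\Delta\ge c\sqrt{\ell_n}$.*

### 3.1 Proof of Theorem 1: the upper bound

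The argument has three steps.

- A random half of the messages locates the state within Hellinger distance $O(\sqrt{\ell_n})$.
- Using this location, we forge a substitute for each remaining message. Replacing $Y_i$ by a forgery raises the error by at least $\Delta_i$.
- The effects of the forgeries are described by orthogonal random variables, so their sum is controlled by the Hellinger distance rather than by its square.

We first truncate. Let $M=10\sqrt{\log n}$ and $T=[-M,M]$. Condition the prior on $T$ and, given $\theta$, condition each $X_i$ on $[-2M,2M]$. The two models can be coupled to agree outside an event of probability $O(n^{-49})$. By using each model's optimal estimator, clipped to $T$, in the other model, we see that the minimum mean-squared error from any set of messages changes by $O(n^{-20})$. Hence $\Delta$ changes by $o(1)$. We work in the truncated model in this subsection and in the proofs of Lemmas 1–3.

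Let $\mathbb E_0$ denote expectation given $\theta=0$. Relative to its law at $\theta=0$, the message $Y_i$ has density
$$p_{i,t}(y)=\frac{\mathbb E_0[e^{tX_i}\mid Y_i=y]}{\mathbb E_0[e^{tX_i}]}\tag{1}$$
at $\theta=t$. The denominator is proportional to $e^{t^2/2}\,\mathbb P(|t+Z|\le2M)$, and this probability is log-concave in $t$. Therefore
$$t\mapsto\log p_{i,t}(y)+t^2/2\quad\text{is convex.}\tag{2}$$
For densities $f,f'$, put $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Let $\Gamma(t)=(\sqrt{p_{i,t}})_{i\le n}$, a curve in the direct sum of the $n$ spaces $L^2$, and define
$$d(s,t)^2=\|\Gamma(s)-\Gamma(t)\|^2=\sum_iH(p_{i,s},p_{i,t})^2 .$$

The first lemma says that this curve cannot wind through any ball too often.

**Lemma 1.** *For $s\in T$ and $r\ge1$,*
$$\int_T\mathbf 1\{d(s,t)\le r\}\,\|\Gamma'(t)\|\,dt\le Cr(\log n)^3.$$

**Lemma 2.** *Let $S$ be an independent, uniformly random subset of the users. There is a finite-valued estimator $\tilde\theta=\tilde\theta(S,Y_S)\in T$ with $\mathbb E\exp\big(d(\theta,\tilde\theta)^2/32\big)\le C(\log n)^3$.*

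The next lemma supplies the forgeries. Its likelihood-ratio bound uses both the convexity in (2) and the fact that the state is one-dimensional.

**Lemma 3.** *Let $\Theta\subseteq T$ be nonempty and compact, with $d$-diameter at most $2r$. There are probability densities $f_1,\dots,f_n$ such that, for every $t\in\Theta$,*
$$\sum_iH(f_i,p_{i,t})^2\le C(1+|t|)r^2\qquad\text{and}\qquad f_i\le Ce^{0.61t^2}p_{i,t}\ \text{ for all } i.$$

We now combine these lemmas. Set $r^2=320\,\ell_n$ and $\Theta=\{t\in T:d(t,\tilde\theta)\le r\}$, and take the $f_i$ from Lemma 3. Define
$$\mathcal L=(\theta-\hat\theta)^2,\qquad \xi_i=\frac{f_i(Y_i)}{p_{i,\theta}(Y_i)}-1,\qquad \xi=\sum_{i\notin S}\xi_i .$$
Given $\mathcal G=\sigma(S,Y_S,\theta)$, the variables $\xi_i$ with $i\notin S$ are independent and centered, and
$$\mathbb E\big[(\sqrt{1+\xi_i}-1)^2\mid\mathcal G\big]=H(f_i,p_{i,\theta})^2.\tag{3}$$

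Weighting by $1+\xi_i$ replaces $Y_i$ with a draw from $f_i$. Since $f_i$ depends only on $(S,Y_S)$, feeding this draw to $\hat\theta$ gives a randomized estimator based on $Y_{-i}$. Thus $\mathbb E[\mathcal L\xi_i\mid S]\ge\Delta_i$ for $i\notin S$, and
$$\Delta\le2\,\mathbb E[\mathcal L\xi].\tag{4}$$

On the event $\{\theta\in\Theta\}$, which belongs to $\mathcal G$, Lemma 3 and (3) give
$$\mathbb E[\xi^2\mid\mathcal G]\le Ce^{0.61\theta^2}(1+|\theta|)r^2\le Ce^{2\theta^2/3}r^2.$$
By conditional Cauchy–Schwarz and then Hölder's inequality,
$$\mathbb E[\mathcal L\xi;\,\theta\in\Theta]\le Cr\,\|e^{\theta^2/3}\|_{4/3}\,\|\mathcal L\|_4\le Cr.$$
Here we used $4/9<1/2$ and $\|\mathcal L\|_4\le4\|\theta\|_8^2$.

On the complementary event, $D=d(\theta,\tilde\theta)$ exceeds $r$. Lemma 3 at $t=\tilde\theta$ and the triangle inequality give $Q:=\sum_iH(f_i,p_{i,\theta})^2\le CMD^2$. Both $\xi_i^2\mathbf 1\{\xi_i\le1\}$ and $\xi_i\mathbf 1\{\xi_i>1\}$ are at most $6(\sqrt{1+\xi_i}-1)^2$. Splitting each $\xi_i$ according to whether it exceeds one, and centering the two parts, yields
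$$\mathbb E[|\xi|\mid\mathcal G]\le\sqrt{6Q}+12Q\le CMD^2.$$
Since $\mathcal L\le4M^2$, Lemma 2 gives
$$\mathbb E[\mathcal L\xi;\,\theta\notin\Theta]\le CM^3\,\mathbb E[D^2;\,D>r]\le CM^3(\log n)^3e^{-r^2/64}=o(1).$$
With (4), this proves $\Delta\le C\sqrt{\ell_n}$. ■

### 3.2 Proof of Theorem 1: the construction

We return to the original model. Our mechanisms take the form
$$Y_i=n^{-1/2}h(X_i)+W_i,\tag{5}$$
where $h:\mathbb R\to\mathbb R^m$ is bounded and the $W_i$ are independent standard normal vectors. In effect, the platform observes the point $\Phi(\theta)$ in standard Gaussian noise, where $\Phi(t)=\mathbb E\,h(t+Z)$. Accuracy and pivotality depend on where the curve $\Phi$ spends its time. Leakage depends also on the routes it takes. The next definition lets us design these two features separately.

Let $\gamma$ be the standard normal density on $\mathbb R^m$. A *flow* on a finite set $V\subset\mathbb R^m$ is an antisymmetric function $F:V\times V\to\mathbb R$. Its *inflow* and its *field* are
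$$\partial F(v)=\sum_uF(u,v),\qquad J_F(y)=\frac12\sum_{u,v}F(u,v)\,(v-u)\int_0^1\gamma\big(y-u-s(v-u)\big)\,ds.$$

**Definition 3** (Blueprint). *A blueprint consists of a finite set $V\subset\mathbb R^m$, a random point $U\in V$ jointly distributed with $\theta$, and a flow $F$ with $\partial F(v)=\mathbb E[\theta\,\mathbf 1\{U=v\}]$. Its size is the largest of $m$, $|V|$, $\max|F|$, and $\max_{v\in V}e^{|v|^2}$. For an independent standard normal vector $W$, let $\nu$ be the density of $U+W$ and let $g(y)=\mathbb E[\theta\mid U+W=y]$. Define*
$$A^*=\int g^2\nu,\qquad B^*=\int\frac{|J_F|^2}{\nu},\qquad \Delta^*=\int|\nabla g|^2\nu .$$

A blueprint may use centralized randomness to choose $U$. The next result shows that independent users can simulate it.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$, with $N=(\log n)^{c_0}$. For every blueprint of size at most $N$, some mechanism of the form (5) satisfies*
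$$|A-A^*|+|B-B^*|+|\Delta-\Delta^*|\le1/N.$$

Our first blueprint sends nothing when $\theta\le0$. When $\theta>0$, it sends a pulse in a random coordinate, about as tall as the largest noise coordinate. Adding a cycle to its flow adjusts the leakage without affecting pivotality.

**Lemma 4.** *For every integer $m\ge2$ and every $b\in[C,m]$, there is a blueprint of size at most $Cm^2$ with $\Delta^*\ge c\sqrt{\log m}$ and $B^*=b$.*

Taking $m=\lfloor(\log n)^{c_0/3}\rfloor$ and applying Proposition 2 completes the proof of Theorem 1. ■

## 4 Platform choice of mechanism without commitment

**Theorem 2.** *Fix $\alpha,\beta,\delta>0$. For all sufficiently large $n$,*
$$c\,\frac{\delta\alpha}{\beta}\sqrt{\log\log n}\ \le\ \mathcal U_n^*\ \le\ 1+C\,\frac{\delta\alpha}{\beta}\sqrt{\log\log n}.$$
*The lower bound is achieved by a symmetric mechanism under which full sharing is a strict user equilibrium.*

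*Proof.* The upper bound follows from $A\le1$, part 2 of Proposition 1, and Theorem 1.

For the lower bound, take $m=\lfloor(\log n)^{c_0/3}\rfloor$ in Lemma 4, so that $\Delta^*\ge c_1\sqrt{\ell_n}$ for an absolute constant $c_1>0$. Choose $b=\frac{c_1\alpha}{2\beta}\sqrt{\ell_n}$, which is admissible for large $n$. Proposition 2 gives a symmetric mechanism with $B=b+o(1)$ and $\Delta\ge c_1\sqrt{\ell_n}-o(1)$. Thus $\beta B<\alpha\Delta$, full sharing is a strict equilibrium, and the platform earns at least $\delta b/2$. ■

A platform can therefore extract an unbounded amount without making any threat. A user who withdraws weakens a signal that is barely decodable, and the platform cannot undo that loss. Still, the pivot mechanism earns order $n$, so almost all of its value comes from commitment.

## 5 Privacy without a shuffler

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that the following hold for all sufficiently large $n$.*

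1. *Every local mechanism satisfies $B\ge cA^2/\sqrt{\ell_n}$.*
2. *Some symmetric local mechanism satisfies $A\ge1-\ell_n^{-\kappa}$ and $B\le\ell_n^{-\kappa}$.*

*For any fixed $\alpha,\beta>0$, full sharing is a strict user equilibrium of the mechanism in part 2 once $n$ is large enough.*

Part 1 and the equilibrium claim follow from Proposition 1 and Theorem 1. For the latter, note that $\Delta\ge A^2/B\to\infty$ while $B\to0$.

For part 2, we need to encode a bit so that it can be read through Gaussian noise and yet can be flipped by a flow of small energy.

**Definition 4** (Coin). *A coin of length $m$ consists of probability distributions $\rho_+,\rho_-$ on $\{-1,1\}^m$ and a flow $F$ with $\partial F=\sigma:=(\rho_+-\rho_-)/2$. For $|s|\le1$, let $\rho_s=(\rho_++\rho_-)/2+s\sigma$, and define $\nu$ and $g$ by $\rho_s*\gamma=(1+sg)\nu$. The clarity of the coin is $a=\int g^2\nu$, and its cost is $b=\int|J_F|^2/\nu$.*

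Note that $|g|\le1$ and $\int g\nu=0$.

**Lemma 5.** *There is $\kappa_0\in(0,1)$ such that, for every $m\ge1$, some coin of length at most $m$ has clarity at least $1/2$, cost at most $Cm^{-\kappa_0}$, and $\sum_{u,v}|F(u,v)|\le m$.*

We use the following notation on a product of blocks. For a signed measure $\pi$ on one block, $F_l[\pi]$ is the flow that moves block $l$ according to $F$ and leaves the other blocks fixed, each weighted by $\pi$. Its inflow is the tensor product with $\partial F$ in position $l$ and $\pi$ elsewhere. Its field points in the coordinates of block $l$, where it equals $J_F(y_l)\prod_{l'\ne l}(\pi*\gamma)(y_{l'})$.

*Proof of part 2 of Theorem 3.* Take a coin from Lemma 5 with $m=\sqrt{\ell_n}$. Let
$$D=\lfloor\ell_n^{\kappa_0/4}\rfloor,\qquad k=D^2,\qquad \psi(t)=\tfrac12\sin(t/\sqrt D).$$
Given $\theta$, draw $U$ from $\rho_{\psi(\theta)}^{\otimes k}$, and use the flow
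$$\mathbb E\Big[\psi'(\theta)\sum_{l=1}^kF_l[\rho_{\psi(\theta)}]\Big].$$
Its inflow is $\mathbb E\big[\frac{d}{d\theta}\rho_{\psi(\theta)}^{\otimes k}\big]=\mathbb E\big[\theta\rho_{\psi(\theta)}^{\otimes k}\big]$ by Gaussian integration by parts, so this is a blueprint. Its dimension and its flow values are at most $k\sqrt{\ell_n}=o(\ell_n)$. Its size is therefore $(\log n)^{o(1)}$.

Given $\theta$, the estimator $\frac{2\sqrt D}{ak}\sum_lg(y_l)$ has mean $\sqrt D\sin(\theta/\sqrt D)$ and variance at most $16/D$. Its bias is at most $|\theta|^3/(6D)$. Hence $1-A^*\le17/D$.

The function $(J,\nu)\mapsto|J|^2/\nu$ is convex, so we may bound $B^*$ by conditioning on $\theta$. Different blocks contribute orthogonal fields, which gives
$$B^*\le k\,\mathbb E\Big[\psi'(\theta)^2\int\frac{|J_F|^2}{(1+\psi(\theta)g)\nu}\Big]\le\frac{Db}{2}\le C\ell_n^{-\kappa_0/4}.$$
Proposition 2 now proves the claim with $\kappa=\kappa_0/5$. ■

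## 6 Conclusion

When data cannot be discarded after it is sent, protecting users and extracting their data both require that individual messages matter for learning the state. Coding can make this pivotality unbounded, but only of order $\sqrt{\log\log n}$. Neither a shuffler nor commitment is needed in the limit, although no local design comes close to their rates.

Our constructions establish what is possible and are not practical proposals. They need enormous populations, and their privacy is lost if the state later becomes known exactly. We also do not claim that full sharing is the only user equilibrium. The main question left open is whether the exponent $1/2$ in part 1 of Theorem 3 is attained at every fixed accuracy.

## A Proofs

### Proof of Proposition 1

**Part 1.** Since $\mathbb E[\theta\mid X]=\sum_iX_i/(n+1)$, we have $\mathbb E[\sum_iZ_i\mid X]=\mathbb E[\theta\mid X]$. Thus the variables $\hat Z_i=\mathbb E[Z_i\mid Y]$ sum to $\hat\theta$. Locality makes $Z_i$ independent of $Y_{-i}$, so $\mathbb E[\hat\theta_{-i}\hat Z_i]=0$. Therefore
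$$A=\sum_i\mathbb E\big[(\hat\theta-\hat\theta_{-i})\hat Z_i\big]\le\sum_i\sqrt{\Delta_iB_i}\le\sqrt{\Delta B}.$$

**Part 2.** A user who deviates to $q_i=0$ obtains $\alpha\mathcal I(\theta\mid Y_{-i})$. Equilibrium therefore requires $\beta B_i\le\alpha\Delta_i$, and we sum over $i$. Conversely, the platform sees who shares, so a user's utility is affine in $q_i$. When all others share under a symmetric mechanism, its slope is $(\alpha\Delta-\beta B)/n$.

**Part 3.** Condition on the masks. Let $w_i\in[0,1]$ be the precision of $Y_i$ as a signal of $\theta$, and let $w=\sum_iw_i$. If $w=0$, then $\Delta=0$. Otherwise $1-A=1/(1+w)$ and
$$\Delta_i=\frac{w_i}{(1+w)(1+w-w_i)}\le\frac{w_i}{(1+w)w}.$$
Sum over $i$ and average over the masks.

**Part 4.** Given $\theta$, the variables $s_i=\mathbb E[Z_i\mid Y,\theta]=\mathbb E[Z_i\mid Y_i,\theta]$ are independent and centered. Moreover,
$$\mathbb E\Big[(\hat\theta-A\theta)\sum_is_i\Big]=\mathbb E\Big[\hat\theta\sum_iZ_i\Big]=A,\qquad \mathbb E(\hat\theta-A\theta)^2=A(1-A).$$
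Cauchy–Schwarz gives $A^2\le A(1-A)\sum_i\mathbb Es_i^2$. ■

### Proof of Lemma 1

If $|\operatorname{Im}z|\le1/(2M)$ and $|x|\le2M$, then $\operatorname{Re}e^{zx}\ge\frac12|e^{zx}|$. On this strip, the numerator and denominator of (1) therefore have positive real parts and holomorphic square roots, and $|p_{i,z}(y)|\le2p_{i,\operatorname{Re}z}(y)$. So $\Gamma$ extends holomorphically to the strip, with $\|\Gamma(z)\|\le\sqrt{2n}$.

Cover $T$ by $O(M^2)$ intervals of half-length $1/(4M)$. On each, Cauchy's estimates show that the Taylor polynomial $P$ of $\Gamma$ at the midpoint, of degree $k=\lceil C\log n\rceil$, satisfies $\|\Gamma-P\|\le1$ and $\|\Gamma'-P'\|\le1$.

Write $P$ in an orthonormal basis of the span of its coefficients, so that it has at most $k+1$ coordinates $P_j$. On the set where $d(s,t)\le r$, each $P_j(t)$ lies in a fixed interval of length $2(r+1)$. A nonconstant $P_j$ takes each value at most $k$ times, so $|P_j'|$ integrates to at most $2k(r+1)$ over this set. Summing over coordinates and intervals gives $O(M^2k^2r)=O(r(\log n)^3)$. ■

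### Proof of Lemma 2

Condition on $\theta=s$ and write $d=d(s,t)$. Let $R(t)=\prod_{i\in S}p_{i,t}(Y_i)/p_{i,s}(Y_i)$, and let $\theta^\circ$ be its smallest maximizer on $T$. Averaging over $S$ and the messages gives $\mathbb ER(t)=1$ and
$$\mathbb ER(t)^{1/2}=\prod_i\Big(1-\tfrac14H(p_{i,s},p_{i,t})^2\Big)\le e^{-d^2/4},\qquad \mathbb E\frac{R'(t)^2}{R(t)}=2\|\Gamma'(t)\|^2.$$
The last identity holds because its left side is the expected Fisher information of $Y_S$ at $t$. By Cauchy–Schwarz,
$$\mathbb ER(t)^{3/4}\le e^{-d^2/8},\qquad \mathbb E\big|(R^{3/4})'(t)\big|\le Ce^{-d^2/8}\|\Gamma'(t)\|.$$

Put $G(t)=(e^{d^2/16}-1)R(t)^{3/4}$. Since $G(s)=0$ and $R(\theta^\circ)\ge1$,
$$\mathbb Ee^{d(s,\theta^\circ)^2/16}-1\le\int_T\mathbb E|G'(t)|\,dt\le C\int_T(1+d)e^{-d^2/16}\|\Gamma'(t)\|\,dt.$$
Split the last integral into the shells $j-1\le d<j$. By Lemma 1, it is at most $C(\log n)^3$. Finally, round $\theta^\circ$ to a point $\tilde\theta$ of a fixed finite subset of $T$ with $d(\theta^\circ,\tilde\theta)\le1$, and use $d(s,\tilde\theta)^2\le2d(s,\theta^\circ)^2+2$. ■

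### Proof of Lemma 3

Let $t_0$ be a point of $\Theta$ nearest to zero, and let $K=\lceil10(1+|t_0|)\rceil$. We select $O(K)$ *test points* in $\Theta$. For each of the $2K$ closed unit intervals $I$ making up $[-K,K]$ that meets $\Theta$, select $a=\min(\Theta\cap I)$, $b=\max(\Theta\cap I)$, and the points of $\Theta\cap I$ nearest to $(a+b)/2$ from each side. Also select the least point of $\Theta\cap[K,\infty)$ and the greatest point of $\Theta\cap(-\infty,-K]$, when they exist.

Let $G_i$ be the set of messages $y$ for which $p_{i,t}(y)/p_{i,t_0}(y)\in[1/2,2]$ at every test point $t$. We claim that
$$p_{i,t_0}(y)\le Ce^{0.61t^2}p_{i,t}(y)\qquad\text{for all }y\in G_i,\ t\in\Theta.\tag{A1}$$

First let $t\in\Theta\cap I$, and let $z$ be the center of $I$. By (2), the function
$$u(s)=\log\frac{p_{i,s}(y)}{p_{i,t_0}(y)}+\frac{(s-z)^2}2$$
is convex, and $|u|\le1$ at the test points of $I$. By symmetry, suppose $t\le(a+b)/2$. The test point $t'$ nearest to $(a+b)/2$ from the left can be written as $\lambda t+(1-\lambda)b$ with $\lambda\in[1/2,1]$. Hence $-1\le u(t')\le\lambda u(t)+1-\lambda$, so $u(t)\ge-3$. This gives (A1).

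Next let $t\in\Theta$ with $t\ge K$, and let $t_1=\min(\Theta\cap[K,\infty))$. Define $u$ as before but with $z=t_0$. Then $u(t_0)=0$ and $u(t_1)\ge50-\log2>0$, so convexity gives $u(t)\ge0$. Since $|t_0|\le t/10$, we have $(t-t_0)^2/2\le0.61t^2$, and (A1) follows. The case $t\le-K$ is symmetric.

Let $\epsilon_i$ be the probability of $G_i^c$ under $p_{i,t_0}$. For each $y\notin G_i$, some test point $t$ has $\big(\sqrt{p_{i,t}(y)}-\sqrt{p_{i,t_0}(y)}\big)^2\ge c\,p_{i,t_0}(y)$. Integrating and summing over test points and users gives $\sum_i\epsilon_i\le CKr^2$.

If $\epsilon_i\le1/2$, let $f_i=p_{i,t_0}\mathbf 1_{G_i}/(1-\epsilon_i)$. Then $H(f_i,p_{i,t_0})^2\le2\epsilon_i$, and (A1) gives the required pointwise bound.

If $\epsilon_i>1/2$, let $f_i$ be the density of user $i$'s message when her input is uniform on $[-1,1]$. Comparing input densities gives $f_i\le Ce^{(|t|+1)^2/2}p_{i,t}\le Ce^{0.61t^2}p_{i,t}$. Also $H(f_i,p_{i,t_0})^2\le2\le4\epsilon_i$.

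Thus $\sum_iH(f_i,p_{i,t_0})^2\le CKr^2$. For $t\in\Theta$, we have $K\le C(1+|t|)$ and $d(t_0,t)\le2r$, so the triangle inequality finishes the proof. ■

### Proof of Proposition 2

Let $L(u)=\exp(\langle u,W\rangle-|u|^2/2)$, and let $\mathbb E_\theta$ denote averaging over $\theta$ alone. To a bounded Lipschitz curve $\Phi$ we attach five functions of $W$, in which $\Phi$ and $\Phi'$ are evaluated at $\theta$:
$$p=\mathbb E_\theta[L(\Phi)],\quad \mu=\mathbb E_\theta[\theta L(\Phi)],\quad p_1=\mathbb E_\theta[\Phi L(\Phi)],\quad \mu_1=\mathbb E_\theta[\theta\Phi L(\Phi)],\quad j=\mathbb E_\theta[\Phi'L(\Phi)].$$
They determine the triple
$$\Big(\mathbb E\frac{\mu^2}p,\ \ \mathbb E\frac{|j|^2}p,\ \ \mathbb E\frac{|\mu_1-\mu p_1/p|^2}p\Big).\tag{A2}$$
For the blueprint, define the first four variables by averaging over $(\theta,U)$ with $U$ in place of $\Phi(\theta)$, and set $j=J_F(W)/\gamma(W)$. Then (A2) equals $(A^*,B^*,\Delta^*)$.

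All our curves lie in the ball $|u|^2\le\log N$. On this ball, $\|L(u)^{\pm1}\|_{10}\le N^C$, and the maps $u\mapsto L(u)$ and $u\mapsto uL(u)$ are $N^C$-Lipschitz into $L^{10}$. Jensen's inequality gives $\|1/p\|_{10}\le N^C$. By Hölder's inequality, if the five variables of a curve are within $\epsilon\le1$ of those of the blueprint in $L^{10}$, then the triples differ by at most $N^C\epsilon$.

**Step 1: replacing the randomness in $U$ by digits of $\theta$.** Let $\zeta\in(0,1)$. Partition $\mathbb R$ into the two tails $|t|>1/\zeta$ and $O(\zeta^{-2})$ intervals of length at most $\zeta$. Divide each cell $I$ into consecutive intervals of Gaussian measure $\mathbb P(\theta\in I,U=v)$, one for each $v$, and let $\Phi_0=v$ on the corresponding interval. Then $\Phi_0(\theta)$ has the law of $U$, and
$$\sum_v\big|\mathbb E[\theta\mathbf 1\{\Phi_0(\theta)=v\}]-\mathbb E[\theta\mathbf 1\{U=v\}]\big|\le C\zeta.\tag{A3}$$

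**Step 2: producing the flow.** Say that a move from $u$ to $v$ at time $t$ carries $\phi(t)$ units of flow from $u$ to $v$. Let $F_0$ be the total flow of the jumps of $\Phi_0$. Since $\int_s^tx\phi(x)\,dx=\phi(s)-\phi(t)$, we have $\partial F_0(v)=\mathbb E[\theta\mathbf 1\{\Phi_0(\theta)=v\}]$.

Fix $o\in V$. For each pair $u,v\ne o$ with $w=(F-F_0)(u,v)>0$, choose $t$ with $\lceil3w\rceil\phi(t)=w$. This is possible because $\phi(0)>1/3$. At time $t$, schedule $\lceil3w\rceil$ tours, each going from the current point to $o$, around the cycle $o\to u\to v\to o$, and back. The first and last moves of a tour cancel, so these tours add $w$ units of flow around the cycle.

The resulting flow $F_1$ has $\partial F_1=\partial F_0$ and agrees with $F$ on all pairs not containing $o$. Hence $(F-F_1)(o,v)=\partial(F-F_0)(v)$ for $v\ne o$, and (A3) gives $\sum|F-F_1|\le C\zeta$. The total number of moves is $K\le(N/\zeta)^C$.

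Now perform each move along a straight segment, at constant speed, in time $\zeta'\in(0,1)$. Start it at its scheduled time or when the preceding move ends, whichever is later. The resulting curve $\Phi_1$ equals $\Phi_0$ outside a set of length $K\zeta'$, and each move ends within $K\zeta'$ of its scheduled time. A move from $u$ to $v$ that starts at $t$ contributes
$$(v-u)\int_0^1\phi(t+s\zeta')\,L\big(u+s(v-u)\big)\,ds$$
to $j$. Since $\phi$ and $\phi'$ are bounded, the five variables of $\Phi_1$ are within $N^C(\zeta+K^2\zeta')$ of those of the blueprint.

**Step 3: undoing the users' noise.** Fix a Schwartz probability density $\chi$ whose Fourier transform is supported in $[-1,1]$. For $\omega\ge1$, let $\Phi$ be the convolution of $\Phi_1$ with $\omega\chi(\omega\,\cdot)$. The supremum, the $L^1$ norm, and the total variation of $\Phi_1'$ are at most $CNK/\zeta'$. Therefore
$$\sup|\Phi-\Phi_1|+\int|\Phi'-\Phi_1'|\le\frac{CNK}{\zeta'\omega},$$
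and the five variables change by at most $N^C(K/\zeta')^2/\omega$. Choose $1/\zeta$, $1/\zeta'$, and $\omega$, in that order, as sufficiently large fixed powers of $N$. The triple of $\Phi$ is then within total error $1/(2N)$ of $(A^*,B^*,\Delta^*)$.

Let $G$ have Fourier transform $\hat G(x)=e^{x^2/2}\hat\chi(x/\omega)$. Then $\|G\|_1\le C(\|\hat G\|_2+\|\hat G'\|_2)\le Ce^{\omega^2}$. The function $h=\Phi_1*G$ satisfies
$$\mathbb E\,h(t+Z)=\Phi(t),\qquad \mathbb E[Zh(t+Z)]=\Phi'(t).$$
Choose $c_0$ so that $\omega^2\le\sqrt{\log n}$. Then $\sup|h|$ and $\sup|\Phi'|$ are at most $n^{o(1)}$.

**Step 4: the finite population.** It remains to compare mechanism (5) with the triple of $\Phi$. We work under the reference measure that makes $Y_1,\dots,Y_n$ independent standard normal vectors. Put $\eta=n^{-1/2}$ and $W=\eta\sum_iY_i$.

Call a family of random variables *moderate* if each fixed $L^k$ norm is at most $n^{o(1)}$. Call it *negligible* if each fixed $L^k$ norm is $O(n^{-c_k})$ for some $c_k>0$. Both bounds are required uniformly in the parameters. Both classes are preserved under multiplication by a moderate variable and under averaging against $\phi(t)$ or $t\phi(t)$. We write $\mathsf m$ for any moderate variable and $\approx$ for equality up to a negligible one.

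Let $\Lambda_i(u)=\exp(\eta\langle u,Y_i\rangle-\eta^2|u|^2/2)$, so that $\prod_i\Lambda_i(u)=L(u)$. The likelihood of $Y_i$ at $\theta=t$ is $\lambda_i(t)=\mathbb E_Z\Lambda_i(h(t+Z))$, and $\lambda_i'(t)=\mathbb E_Z[Z\Lambda_i(h(t+Z))]$. Taylor's formula gives
$$\lambda_i(t)=1+\eta\langle\Phi(t),Y_i\rangle+\eta^2\mathsf m,\qquad \lambda_i'(t)=\eta\langle\Phi'(t),Y_i\rangle+\eta^2\mathsf m.\tag{A4}$$
The first expansion also holds for $\Lambda_i(\Phi(t))$. The reciprocals of $\Lambda_i(\Phi(t))$ and, by Jensen's inequality, of $\lambda_i(t)$ are moderate.

Thus $r_i=\lambda_i(t)/\Lambda_i(\Phi(t))=1+\eta^2\mathsf m$. Its numerator and denominator both have mean one, so
$$\mathbb E(r_i-1)=\mathbb E\big[(r_i-1)\big(1-\Lambda_i(\Phi(t))\big)\big]=O(n^{-3/2+o(1)}).$$
For any fixed integer $k$, positive or negative, $|r^k-1-k(r-1)|\le C_k(r-1)^2(1+r^{k-2})$ for $r>0$. Hence $\mathbb Er_i^k=1+O(n^{-3/2+o(1)})$. By independence, $R=\prod_ir_i$ satisfies $\mathbb ER^k=1+O(n^{-1/2+o(1)})$. It follows that $R^{\pm1}$ are moderate and, on expanding even powers of $R-1$, that $R\approx1$.

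Since $L(\Phi(t))^{\pm1}$ are moderate, the product $\Pi(t)=\prod_{i\ge2}\lambda_i(t)$ satisfies
$$\Pi(t)\approx\lambda_1(t)\Pi(t)\approx L(\Phi(t)),$$
and all three have moderate reciprocals.

Let bars denote the five variables computed with $\Pi(\theta)$ in place of $L(\Phi(\theta))$. They are independent of $Y_1$ and differ negligibly from the unbarred ones. The true density of $Y$ is $P=\mathbb E_\theta[\lambda_1\Pi]\approx\bar p$, and $1/P$ and $1/\bar p$ are moderate by Jensen's inequality. Bayes' rule and (A4) give $\hat\theta\approx\hat\theta_{-1}=\bar\mu/\bar p$ and
$$\sqrt n\,\hat Z_1=\frac{\sqrt n\,\mathbb E_\theta[\lambda_1'\Pi]}P\approx\frac{\langle Y_1,\bar j\rangle}{\bar p},$$
$$\sqrt n\,(\hat\theta-\hat\theta_{-1})=\frac{\sqrt n\,\mathbb E_\theta[(\theta-\hat\theta_{-1})(\lambda_1-1)\Pi]}P\approx\frac{\langle Y_1,\bar\mu_1-\bar\mu\bar p_1/\bar p\rangle}{\bar p}.$$
Square these expressions, multiply by $P\approx\bar p$, and integrate out $Y_1$. By symmetry among users, $(A,B,\Delta)$ equals the triple of $\Phi$ up to $O(n^{-c})$. This is below $1/(2N)$ for large $n$. ■

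### Proof of Lemma 4

Let $a=\sqrt{2\log m}>1$ and $V=\{0,ae_1,\dots,ae_m\}\subset\mathbb R^m$. Set $U=0$ if $\theta\le0$, and otherwise choose $U$ uniformly among the points $ae_l$. With $w_l=e^{a(y_l-a)}$ and $w=\sum_lw_l$,
$$\nu=\frac{1+w}2\,\gamma,\qquad g=\sqrt{\frac2\pi}\,\frac{w-1}{w+1},\qquad \frac{\partial g}{\partial y_l}=\sqrt{\frac8\pi}\,\frac{aw_l}{(1+w)^2}.$$
Given $U=ae_l$, the event $|y_l-a|\le1/a$ has probability at least $c/a$. Independently, $w-w_l$ has mean below one, so it is at most $2$ with probability at least $1/2$. When both events occur, $\partial g/\partial y_l\ge ca$. Hence $\Delta^*\ge ca$.

The flow with $F(0,ae_l)=\phi(0)/m$ and no other edges has the required inflow. Put $G(x)=\int_0^a\phi(x-s)\,ds$. The $l$-th coordinate of $J_F$ is $\frac{\phi(0)}mG(y_l)\prod_{l'\ne l}\phi(y_{l'})$. Using $\nu\ge(1+w_l)\gamma/2$ for this coordinate gives
$$\int\frac{|J_F|^2}\nu\le\frac1\pi\int\frac{G(x)^2}{m\phi(x)+\phi(x-a)}\,dx\le C.$$
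Indeed, on $[0,a]$ we have $G\le1$ and $m\phi(x)\ge\phi(0)e^{a(a-x)/2}$. At distance $u$ from $[0,a]$, we have $G\le e^{-u^2/2}$, and the denominator is at least $\phi(u)$.

Let $F^\circ$ be the unit flow around $0\to ae_1\to ae_2\to0$. It has zero inflow, so $F+\lambda F^\circ$ defines a blueprint with the same $\Delta^*$ for every $\lambda\ge0$. We have
$$\int y_1\,(J_{F^\circ})_2(y)\,dy=\oint u_1\,du_2=\frac{a^2}2,\qquad \int y_1^2\,\nu\le1+a^2,$$
so Cauchy–Schwarz gives $\int|J_{F^\circ}|^2/\nu\ge1/8$. The value of $B^*$ is continuous in $\lambda$, is at most $C$ at $\lambda=0$, and satisfies $\sqrt{B^*}\ge\lambda/\sqrt8-C$. It therefore equals $b$ for some $\lambda\le C\sqrt m$. Since $e^{a^2}=m^2$, the size is at most $Cm^2$. ■

### Proof of Lemma 5

Start with the coin of length one given by $\rho_\pm=\delta_{\pm1}$ and $F(-1,1)=1/2$. Its clarity is at least $1/2$, because the best linear estimator of the bit has error $1/2$. Its cost is finite, because $|J_F|\le C\nu$. We show how to halve the cost of any coin of clarity $a\ge1/2$, while keeping clarity at least $1/2$ and multiplying the length by an absolute constant.

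**Repetition.** Fix $x\ge2$. For a large integer $r$, put $\tau=x/\sqrt{ra}\le1/2$ and define
$$\rho'_\pm=\rho_{\pm\tau}^{\otimes r},\qquad F'=\frac12\int_{-\tau}^\tau\sum_{l=1}^rF_l[\rho_s]\,ds.$$
This is a coin, since the integrand has inflow $\frac d{ds}\rho_s^{\otimes r}$.

Let $g_l=g(y_l)$, with the $y_l$ drawn independently from $\nu$. Put $L_u=\prod_{l\le r}(1+ug_l/\sqrt{ra})$, and let $\tilde L_u$ be the same product without its first factor. For $|u|\le x$, that factor is at least $1/2$. The new clarity and cost therefore satisfy
$$1-a'=\mathbb E\frac{2L_xL_{-x}}{L_x+L_{-x}},\qquad b'\le2b\,\mathbb E\frac{\big(\int_{-x}^x\tilde L_u\,du\big)^2}{\tilde L_x+\tilde L_{-x}}.\tag{A5}$$

Let $r\to\infty$ along any sequence of coins of clarity at least $1/2$. The $g_l$ are centered, bounded by one, and have variance $a$. Hence $S_r=\sum_lg_l/\sqrt{ra}$ converges in law to $Z$, and
$$\sup_{|u|\le x}\big|\log L_u-uS_r+u^2/2\big|\to0\quad\text{in probability.}$$
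Also $|\log L_u|\le x|S_r|+2x^2$, and $S_r$ is uniformly sub-Gaussian by Hoeffding's inequality. The same statements hold with the first term omitted. The variables inside the expectations in (A5) are therefore uniformly integrable, and both expectations converge to their values at $L_u=\tilde L_u=e^{uZ-u^2/2}$.

The first limit is
$$e^{-x^2/2}\,\mathbb E\frac1{\cosh(xZ)}\le\sqrt{\frac\pi2}\,\frac{e^{-x^2/2}}x.$$
With $G(z)=\int_{-x}^x\phi(z-u)\,du$, the second is
$$\int\frac{G(z)^2\,dz}{\phi(z-x)+\phi(z+x)}\le2\int_0^x\frac{du}{\phi(u)}+2\int_0^\infty\frac{e^{-u^2}}{\phi(u)}\,du\le C\,\frac{e^{x^2/2}}x.$$
The sequence of coins was arbitrary. So there is $r$, depending only on $x$, for which every coin of clarity at least $1/2$ satisfies
$$1-a'\le\epsilon:=\frac{2e^{-x^2/2}}x,\qquad b'\le\frac{Cb}{x^2\epsilon},$$
where $C$ does not depend on $x$.

**Parity.** Let $k=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$. Split the bit into $k$ uniformly random signs with the prescribed product, and encode each sign with the repeated coin. That is, set
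$$\rho''_\pm=(\rho'_0)^{\otimes k}\pm(\sigma')^{\otimes k},\qquad F''=\frac1k\sum_{l=1}^kF'_l[\sigma'].$$
The inflow is $(\sigma')^{\otimes k}$, so this is a coin. Since $\nu''=\prod_l\nu'(y_l)$ and $g''=\prod_lg'(y_l)$,
$$a''=(a')^k\ge1-k\epsilon\ge\frac12,\qquad b''=\frac{b'(a')^{k-1}}k\le\frac{4Cb}{x^2}.$$

Fix $x$ so that $4C/x^2\le1/2$. One round of repetition and parity halves the cost and multiplies the length by the absolute constant $K=rk>2$. It multiplies $\sum|F|$, which is initially one, by at most $r$. Performing $\lfloor\log_Km\rfloor$ rounds proves the lemma with $\kappa_0=1/\log_2K$. ■

## References

D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar. Too much data: Prices and inefficiencies in data markets. *American Economic Journal: Microeconomics*, 14(4), 2022.

D. Acemoglu, A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar. How good are privacy guarantees? Platform architecture and violation of user privacy. NBER Working Paper 31413, 2023.

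N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92(2), 2000.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

R. Bassily, K. Donahue, D. Sen, A. Zhao, and J. Ziani. Data sharing with endogenous choices over differential privacy levels. *arXiv:2602.09357*, 2026.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, 1988.

J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 84(3), 2000.

D. Bergemann, A. Bonatti, and T. Gan. The economics of social data. *RAND Journal of Economics*, 53(2), 2022.

T. Börgers, A. Hernando-Veciana, and D. Krähmer. When are signals complements or substitutes? *Journal of Economic Theory*, 148(1), 2013.

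Y. Chen and B. Waggoner. Informational substitutes. *arXiv:1703.08636*, 2017.

J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113(521), 2018.

A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar. Optimal and differentially private data acquisition: Central and local mechanisms. *arXiv:2201.03968*, 2022.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37(3), 2007.

B. Rassouli, F. E. Rosas, and D. Gündüz. Data disclosure under perfect sample privacy. *arXiv:1904.01711*, 2019.

L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5(3), 1984.

J. M. Wozencraft and I. M. Jacobs. *Principles of Communication Engineering*. Wiley, 1965.
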